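# Cubic Weighted Complementarity Problems with a Monotone Jacobian Kernel Are ∃R-Complete

Claude

*Autonomous unpublished manuscript*

Abstract—**Smoothing Newton methods for the nonlinear weighted complementarity problem (WCP) are often analyzed under a pointwise assumption: the Jacobian has a monotone kernel and full rank in the free variables. For linear data this is ordinary monotonicity. We show that for cubic data it does not make solvability any easier to decide. By adding free variables, every polynomial WCP with positive weights can be turned into a cubic one that satisfies the assumption and whose solutions project onto the nonsingular solutions of the original. Deciding solvability under the assumption is complete for the existential theory of the reals. So is deciding whether a cubic map with an everywhere nonsingular Jacobian has a zero. Reaching a constant residual on solvable instances is NP-hard. Finally, the sets of positive weights for which a polynomial WCP satisfying the assumption is solvable are exactly the open semialgebraic subsets of the positive orthant.**

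Index Terms—**weighted complementarity problem, smoothing Newton algorithm, lower bound, existential theory of the reals, Pinchuk map.**

## I. Introduction

GIVEN a weight $w\in R^n_+$ and a smooth map $G:R^{2n+m}\to R^{n+m}$, the weighted complementarity problem (WCP) asks for $(x,s,y)$ with

$$x\ge 0,\quad s\ge 0,\quad G(x,s,y)=0,\quad xs=w, \tag{1}$$

where $xs$ is the componentwise product. We call the entries of $y\in R^m$ free variables. Our subject is the following condition, imposed at every point:

$$\operatorname{rank}G'_y=m,\qquad G'_x\Delta x+G'_s\Delta s+G'_y\Delta y=0\ \Rightarrow\ \langle\Delta x,\Delta s\rangle\ge0. \tag{2}$$

For affine $G$, condition (2) describes the monotone linear WCP of Potra [1], who gave interior-point methods with polynomial iteration bounds. If such a problem has a strictly feasible point, that is, a zero of $G$ with $x,s>0$, then it has exactly one solution for every $w>0$ [2]. For $G=s-F(x)$, condition (2) says that $F$ is monotone. Polynomial iteration bounds are now also known for a smoothing Newton method in symmetric cone programming [3].

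For general $G$, Monteiro and Pang [4] developed an existence theory under global hypotheses. Work on smoothing Newton methods often uses pointwise conditions such as (2) instead [5–7]. In particular, Liu, Zhang and Chen [7] propose a nonmonotone smoothing Newton method for (1). They show under (2) that its Newton matrices are nonsingular and that every accumulation point is a solution [7, Theorems 1 and 4]. (As printed, their smoothing function encodes $xs=2w$. Rescaling $w$ repairs this and affects nothing below.)

The linear theory suggests strengthening their result, under the same condition, to an existence theorem, to convergence whenever a solution exists, or to a polynomial running time. We prove that the first two are false and that the third would imply P = NP. Our results are as follows.

1) Every polynomial WCP with $w>0$ can be rewritten, with additional free variables, as a cubic WCP satisfying (2). Exactly its nonsingular solutions are retained. Degree two does not suffice for this.
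2) Solvability of cubic WCPs satisfying (2) is ∃R-complete. This remains true when the zero set of $G$ is connected and a strictly feasible point is supplied.
3) Unless P = NP, no polynomial-time algorithm can meet the stopping test of [7] on all solvable cubic instances satisfying (2).
4) For polynomial $G$ satisfying (2), the solvable positive weights can form any open semialgebraic subset of the positive orthant. There is also a solvable example on which the method of [7] fails from an open set of starting points, for all step sizes in $[0,1]$.

Here ∃R is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It lies between NP and PSPACE [8].

We know of no earlier hardness result under (2). The closest is the NP-completeness of the $P_0$ linear complementarity problem, due to Kojima, Megiddo, Noma and Yoshise [9]. That class also has nonsingular smoothing Newton matrices, but it is not monotone.

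Our construction starts from Pinchuk's counterexample to the strong real Jacobian conjecture [10]. Fernandes and Jelonek [11] obtained from it a polynomial local diffeomorphism with non-dense image, and Lemma 4 below is a variant of that result. We also use the degree reduction of Bass, Connell and Wright [12]. The new step is a lifting (Lemma 7 and Theorem 1) that removes every singular point of an arbitrary square polynomial system while keeping its nonsingular zeros.

Section II collects the tools, and Section III constructs the lifting. Section IV proves the complexity lower bounds. Section V treats the solvable weights and the failure of Newton steps, and Section VI concludes.

## II. Preliminaries

**Assumption 1.** Condition (2) holds at every point of $R^{2n+m}$.

A polynomial map is *cubic* if its total degree is at most three. A polynomial map $H:R^N\to R^N$ is *nonsingular* if $\det H'$ vanishes nowhere. A zero of a square system is nonsingular if the Jacobian at that zero is invertible. A solution of (1) is nonsingular if it is a nonsingular zero of $(G,\,xs-w)$.

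We write $e$ for the all-ones vector. In complexity statements the data are rational, polynomials are lists of monomials, and time is measured on a Turing machine.

**Lemma 1.** If Assumption 1 holds and $w>0$, then every solution of (1) is nonsingular.

*Proof.* At a solution we have $x,s>0$. A kernel vector of the Jacobian satisfies $s\Delta x+x\Delta s=0$, so (2) gives

$$0\le\langle\Delta x,\Delta s\rangle=-\sum_i (s_i/x_i)\,\Delta x_i^2 .$$

Hence $\Delta x=\Delta s=0$, and the rank condition gives $\Delta y=0$. ∎

**Lemma 2.** Let $w>0$.

1) Let $H:R^{n+m}\to R^{n+m}$ be nonsingular. Then $G=H(x-s,y)$ satisfies Assumption 1, and $(x,s,y)\mapsto(x-s,y)$ is a bijection from the solutions of (1) to the zeros of $H$.
2) Let $H:R^n\times R^m\to R^m$ be polynomial with $H'_y$ invertible everywhere. Then $G=(x-s,\,H(x,y))$ satisfies Assumption 1. The solutions of (1) are the points with $x=s=\sqrt w$ and $H(\sqrt w,y)=0$.

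*Proof.* In both cases $G'_y$ has rank $m$, and every kernel vector of $G'$ has $\Delta x=\Delta s$. This gives (2). For each $v\in R^n$, the only pair $x,s\ge0$ with $x-s=v$ and $xs=w$ is

$$x=\tfrac12\big(\sqrt{v^2+4w}+v\big),\qquad s=\tfrac12\big(\sqrt{v^2+4w}-v\big),$$

with componentwise operations. Both descriptions of the solutions follow. ∎

We quote Pinchuk's map [10] in its standard form. For its image, see Gwoździewicz [13] and Campbell [14].

**Lemma 3** ([10, 13, 14]). For $u\in R^2$ put

$$t=u_1u_2-1,\qquad h=t(u_1t+1),\qquad \varphi=(u_1t+1)^2(t^2+u_2),$$

and define $\Pi:R^2\to R^2$ by

$$\begin{aligned}\Pi_1&=\varphi+h,\\ \Pi_2&=-t^2-6th(h+1)-170\varphi h-91h^2-195\varphi h^2-69h^3-75\varphi h^3-\tfrac{75}{4}h^4 .\end{aligned}$$

Then

$$\det\Pi'=t^2+\big(t+\varphi(13+15h)\big)^2+\varphi^2>0,$$

and the image of $\Pi$ is $R^2\setminus\{(0,0),\,(-1,-163/4)\}$.

The next lemma expresses a strict inequality by a nonsingular system of equations.

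**Lemma 4.** There is a nonsingular map $\pi=(\pi_1,\pi_2):R^2\to R^2$ with rational coefficients such that $\pi_1>0$ everywhere, and $\pi(u)=(\gamma,0)$ is solvable if and only if $\gamma>0$.

*Proof.* With $c=ab-1$, put

$$\psi(a,b)=\big(a^2+c^2,\ c(1+b^2)\big).$$

Since $a=0$ implies $c=-1$, we have $\psi_1>0$. Moreover,

$$\begin{aligned}\det\psi'&=(2a+2bc)\big(a(1+b^2)+2bc\big)-2abc(1+b^2)\\&=(a+2bc)^2+a^2+2a^2b^2,\end{aligned}$$

which vanishes only at the origin. The origin is not in the image of $\Pi$, so $\pi=\psi\circ\Pi$ is nonsingular, and $\pi_1>0$. For $\gamma>0$ the point $(\sqrt\gamma,1/\sqrt\gamma)$ lies in the image of $\Pi$, and $\psi$ sends it to $(\gamma,0)$. ∎

We need the degree reduction of [12] in a form that allows parameters and controls the residual.

**Lemma 5.** Let $H(x,y)$ be a polynomial map $R^n\times R^m\to R^m$, $n\ge0$, with $H'_y$ invertible everywhere. There is a cubic map $\tilde H(x,y,\tilde y)$ with the following properties.

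1) Its Jacobian with respect to $(y,\tilde y)$ is square and invertible everywhere.
2) Deleting $\tilde y$ is a bijection from the zeros of $\tilde H$ to those of $H$.
3) Each component satisfies $H_i=Q_i(\tilde H)$ for a polynomial $Q_i$ with $Q_i(0)=0$.

The components $H_i$ are processed independently of one another. For bounded degree the construction takes polynomial time.

*Proof.* Suppose that $H_i$ contains a term of degree $\ell\ge4$. Write it as $c\mu_1\mu_2$, where $\mu_1,\mu_2$ are monomials of degree at least two. Add variables $a_1,a_2$ and components $a_1+\mu_1$ and $a_2+\mu_2$. Replace $H_i$ by

$$H_i-c(a_1+\mu_1)(a_2+\mu_2).$$

Row operations turn the new Jacobian into that of $(H,\,a_1+\mu_1,\,a_2+\mu_2)$, whose determinant is $\det H'_y$. The zero sets correspond through $a_j=-\mu_j$. The old component is the new one plus $c$ times the product of the two added components. Thus one step has properties 1)–3), and so does any sequence of steps.

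The step removes the chosen term. The only new terms that can have degree above three are multiples of $a_1\mu_2$, $a_2\mu_1$, $\mu_1$ and $\mu_2$, all of degree less than $\ell$. Hence each original term causes at most $4^\ell$ steps. ∎

## III. A Nonsingular Lifting

We first parametrize the positive definite matrices. Identify the symmetric $d\times d$ matrices with $R^{d(d+1)/2}$. Let

$$\zeta=(L,u^1,\dots,u^d)\in R^{d(d+3)/2},$$

where $L$ is unit lower triangular and $u^i\in R^2$. Put

$$\Gamma(\zeta)=L\operatorname{diag}\big(\pi_1(u^1),\dots,\pi_1(u^d)\big)L^T,\qquad \rho(\zeta)=\big(\pi_2(u^i)\big)_{i=1}^d . \tag{3}$$

**Lemma 6.** The map $(\Gamma,\rho)$ is nonsingular, and $\Gamma(\zeta)\succ0$ for all $\zeta$. The system $\Gamma(\zeta)=A$, $\rho(\zeta)=0$ is solvable if and only if $A\succ0$.

*Proof.* Write $D$ for the diagonal factor in (3). By Lemma 4, $D\succ0$ and $\zeta\mapsto(L,D,\rho)$ is nonsingular. The differential of $(L,D)\mapsto LDL^T$ is

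$$L\,(XD+\Delta D+DX^T)\,L^T,\qquad X=L^{-1}\Delta L,$$

where $X$ is strictly lower triangular. If this vanishes, the diagonal of the middle factor gives $\Delta D=0$, and its lower triangle gives $X=0$. So $(\Gamma,\rho)$ is nonsingular. The remaining claims follow from Lemma 4 and the $LDL^T$ factorization of a positive definite matrix. ∎

For a polynomial $p$ on $R^d$, define the square system

$$\Lambda_p(\xi,\zeta)=\begin{pmatrix}\nabla p(\xi)+B\xi\\ B\\ \rho(\zeta)\end{pmatrix},\qquad B=\Gamma(\zeta)-\nabla^2p(\xi). \tag{4}$$

The term $B\xi$ does not change the zero set. In the Jacobian, it replaces the Hessian of $p$ by $\Gamma(\zeta)$, which is never singular.

**Lemma 7.** For every polynomial $p$, the map $\Lambda_p$ is nonsingular. A point $\xi$ extends to a zero of $\Lambda_p$ if and only if $\nabla p(\xi)=0$ and $\nabla^2p(\xi)\succ0$.

*Proof.* Let $(\Delta\xi,\Delta\zeta)$ lie in the kernel of $\Lambda_p'$ at an arbitrary point. Write $\Delta B$, $\Delta\Gamma$ and $\Delta\rho$ for the corresponding directional derivatives. The last two blocks give $\Delta B=0$ and $\Delta\rho=0$. The first block then gives

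$$0=\big(\nabla^2p(\xi)+B\big)\Delta\xi+(\Delta B)\xi=\Gamma(\zeta)\Delta\xi .$$

Hence $\Delta\xi=0$, and so $\Delta\Gamma=\Delta B=0$. Lemma 6 yields $\Delta\zeta=0$.

The equation $\Lambda_p=0$ is equivalent to $\nabla p(\xi)=0$, $\Gamma(\zeta)=\nabla^2p(\xi)$ and $\rho(\zeta)=0$. The second claim therefore follows from Lemma 6. ∎

**Construction 1.** The input consists of polynomial maps $f:R^d\to R^d$ and $g:R^d\to R^r$.

Step 1. With $p=\frac12\|f\|^2$, form $\Lambda_p(\xi,\zeta)$.

Step 2. Add a second copy $\hat\zeta$ of the variables $\zeta$, and the components

$$\Gamma(\hat\zeta)-f'(\xi)^Tf'(\xi),\qquad \rho(\hat\zeta).$$

Step 3. For $j=1,\dots,r$, add a variable $v^j\in R^2$ and the components

$$\pi_1(v^j)-g_j(\xi),\qquad \pi_2(v^j). \tag{5}$$

Step 4. Apply Lemma 5 and call the result $H$.

**Theorem 1.** Construction 1 produces a nonsingular cubic map $H:R^N\to R^N$. The projection of its zero set to the variables $\xi$ is

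$$Z=\{\xi:\ f(\xi)=0,\ \det f'(\xi)\ne0,\ g(\xi)>0\}.$$

For inputs of bounded degree the construction takes polynomial time.

*Proof.* After Step 3 the Jacobian is block triangular with respect to the groups $(\xi,\zeta),\hat\zeta,v^1,\dots,v^r$. Its diagonal blocks are invertible everywhere by Lemmas 7, 6 and 4.

By the same lemmas, $\xi$ extends to a zero exactly when

$$f'(\xi)^Tf(\xi)=0,\quad \nabla^2p(\xi)\succ0,\quad f'(\xi)^Tf'(\xi)\succ0,\quad g(\xi)>0. \tag{6}$$

The third condition makes $f'(\xi)$ invertible, and then the first gives $f(\xi)=0$. So (6) implies $\xi\in Z$. Conversely, at $\xi\in Z$ we have $\nabla^2p=f'^Tf'\succ0$, and (6) holds.

Step 4 preserves these conclusions. If the input degree is bounded, Steps 1–3 give a map of bounded degree in $O(d^2+r)$ variables, which can be expanded in polynomial time. ∎

**Theorem 2.** Let $G_0:R^{2n+m_0}\to R^{n+m_0}$ be any polynomial map, and let $w>0$. There are $m\ge m_0$ and a cubic map $G:R^{2n+m}\to R^{n+m}$ satisfying Assumption 1 with the following property. Deleting the last $m-m_0$ free variables maps the solution set of (1) for $(G,w)$ onto the set of nonsingular solutions for $(G_0,w)$. For bounded degree, $G$ is computable from $(G_0,w)$ in polynomial time.

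*Proof.* Apply Theorem 1 with $\xi=(v,y_0,\bar x,\bar s)$, $g=(\bar x,\bar s)$ and

$$f=\big(v-\bar x+\bar s,\ G_0(\bar x,\bar s,y_0),\ \bar x\bar s-w\big).$$

The variable $v$ occurs only in the first block, with identity derivative. Thus $Z$ consists of the nonsingular solutions $(\bar x,\bar s,y_0)$ for $(G_0,w)$, together with $v=\bar x-\bar s$.

Write the variables of $H$ as $(v,y)$, with $y$ beginning with $y_0$, and put $G=H(x-s,y)$. By Lemma 2, Assumption 1 holds and the solutions correspond to the zeros of $H$. At a solution, the positive pairs $(x,s)$ and $(\bar x,\bar s)$ have the same difference and the same product. They therefore coincide. ∎

**Remark 1.** The degree in Theorem 2 cannot be lowered, by the classical midpoint argument (see [12]). If $G$ is quadratic, then

$$G(z)-G(\bar z)=G'\big(\tfrac{z+\bar z}{2}\big)(z-\bar z).$$

Under Assumption 1, two solutions with the same weight $w>0$ therefore satisfy

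$$0\le\langle x-\bar x,\,s-\bar s\rangle=-\sum_i\frac{w_i(x_i-\bar x_i)^2}{x_i\bar x_i}.$$

So $x=\bar x$ and $s=\bar s$, and the rank condition gives $y=\bar y$. Hence no problem with two nonsingular solutions has a quadratic lifting.

## IV. Complexity Lower Bounds

Theorem 1 retains only nonsingular zeros, so we need an explicit regular value. We use the standard device of generating a generic point by repeated squaring, as in Koiran [15].

**Lemma 8.** Given a cubic map $f_0:R^\nu\to R^\nu$ with integer coefficients, one can compute in polynomial time an integer $q\ge1$, polynomially bounded in the input length, with the following property. If

$$b_j=2^{2^{jq}},\qquad j=1,\dots,\nu,$$

then every zero of $f_0-b$ is nonsingular.

*Proof.* The set of critical values of $f_0$ is

$$\mathcal C=\{a:\ \exists\, z,v\ \text{with}\ f_0(z)=a,\ f_0'(z)v=0,\ \|v\|^2=1\}.$$

The formula has $3\nu$ variables and degree at most three. Suppose its coefficients have at most $\tau$ bits. By quantifier elimination [16, Theorem 14.16], $\mathcal C$ is a Boolean combination of sign conditions on finitely many nonzero integer polynomials. These have degree $2^{O(\nu)}$ and coefficients of $\tau2^{O(\nu^2)}$ bits.

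Using only these bounds, choose $q$ so that $E=2^q$ exceeds all the degrees and all the coefficients are less than $2^{E-1}$ in absolute value. Then $b_j=T^{E^{j-1}}$ with $T=2^E$. This substitution sends distinct monomials to distinct powers of $T$. By Cauchy's root bound, the resulting univariate polynomials have no root of modulus above $2^{E-1}$.

Thus none of the polynomials vanishes at $b$, and all their signs are constant near $b$. If $b$ belonged to $\mathcal C$, a neighborhood of $b$ would too, contrary to Sard's theorem. ∎

In the next theorem, nonsingularity and Assumption 1 are promises on the input. Every instance produced by the reductions keeps the promise.

**Theorem 3.** The following problems are ∃R-complete under polynomial-time many-one reductions.

1) Decide whether a nonsingular cubic map $H:R^N\to R^N$ has a zero.
2) Decide whether (1) is solvable, where $w=e$ and $G$ is cubic and satisfies Assumption 1.

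Problem 2) remains complete under each of the following restrictions separately:

(a) $n=1$;

(b) $m=0$;

(c) the zero set of $G$ is connected and a strictly feasible point is part of the input.

*Proof.* Both problems are existential statements over the reals, so they belong to ∃R.

For hardness, let $c_1,\dots,c_r$ be integer polynomials of degree at most two on $R^d$, and put

$$U=\{\xi:\ c_j(\xi)>0,\ j=1,\dots,r\}.$$

Deciding whether $U\ne\emptyset$ is ∃R-hard. Indeed, it includes the realizability of simple planar order types, which is ∃R-complete by Mnëv's theorem [17, 18].

With $\nu=d+r$, define the cubic map

$$f_0(\xi,\lambda)=\Big(\xi-\sum_j\lambda_j\nabla c_j(\xi),\ \lambda_1c_1(\xi),\dots,\lambda_rc_r(\xi)\Big).$$

Take $q$ and $b=(b',b'')\in R^d\times R^r$ from Lemma 8. We claim that

$$U\ne\emptyset\iff f_0(\xi,\lambda)=b\ \text{ has a solution with }\lambda>0. \tag{7}$$

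At such a solution, $c_j(\xi)=b''_j/\lambda_j>0$, so $\xi\in U$. Conversely, suppose $U\ne\emptyset$. The function

$$\tfrac12\|\xi-b'\|^2-\sum_jb''_j\ln c_j(\xi)$$

tends to $+\infty$ at the boundary of $U$ and as $\|\xi\|\to\infty$ in $U$. It therefore has a minimizer in $U$. With $\lambda_j=b''_j/c_j(\xi)$, the stationarity condition gives $f_0(\xi,\lambda)=b$. This proves (7).

The entries of $b$ are too long to write down, so we generate them by equations. Let $f(\alpha,\xi,\lambda)$ have the components

$$\alpha_0-2,\qquad \alpha_i-\alpha_{i-1}^2\ \ (1\le i\le\nu q),\qquad f_0(\xi,\lambda)-(\alpha_q,\alpha_{2q},\dots,\alpha_{\nu q}).$$

This is a square cubic system of polynomial size. Its first equations force $\alpha_i=2^{2^i}$, so its last block becomes $f_0-b$. Its Jacobian is block triangular, and all its zeros are nonsingular by Lemma 8.

Apply Theorem 1 with the inequalities $\lambda>0$. By (7), the resulting nonsingular cubic map $H$ has a zero exactly when $U\ne\emptyset$. This proves 1).

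Part 1) of Lemma 2, with $n=1$ or $n=N$, proves 2) under (a) or (b). For (c), take $n=m=N$ and

$$G=\big(x-s,\ e+\kappa H(y)-x\big),\qquad \kappa=\frac1{1+\|H(0)\|_\infty}.$$

The zero set of $G$ is a graph over $y$, so it is connected. Its point with $y=0$ is strictly feasible. By part 2) of Lemma 2, Assumption 1 holds, and (1) with $w=e$ is solvable exactly when $H$ has a zero. ∎

Theorem 3 concerns exact solvability. The next result shows that the problem stays hard at constant accuracy, even when a solution is known to exist. It uses the case $d=1$, $p=\xi^4/4-\xi^2/2$ of (4):

$$\Theta(\xi,u)=\big(\xi(\xi^2-1+B),\ B,\ \pi_2(u)\big),\qquad B=\pi_1(u)-3\xi^2+1. \tag{8}$$

By Lemma 7, $\Theta:R^3\to R^3$ is nonsingular, and its zeros project onto $\xi\in\{-1,1\}$.

**Theorem 4.** There is an absolute constant $C$ with the following property. Consider the solvable instances of (1) with $n=1$ and $w=1$ in which $G$ is cubic, satisfies Assumption 1, and has integer coefficients of absolute value at most $C$. Unless P = NP, no polynomial-time algorithm finds a point with $\|G\|_\infty\le1$ on all these instances. Under the exponential time hypothesis, no algorithm does so in time $2^{o(m)}$ times a polynomial in the input length.

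*Proof.* Take a 3-CNF formula with $d$ variables and $r$ clauses. Represent the two literals of variable $i$ by $\xi_i$ and $-\xi_i$. Let $g_j(\xi)$ be $2$ plus the sum of the three literals of clause $j$.

Let $H$ consist of the blocks $\Theta(\xi_i,u^i)$, $1\le i\le d$, and the blocks (5), $1\le j\le r$. Its Jacobian is block triangular with invertible diagonal blocks, so $H$ is nonsingular. A satisfying assignment $\xi\in\{-1,1\}^d$ has $g_j(\xi)\ge1$ for all $j$. It therefore extends to a zero of $H$.

Conversely, suppose $\|H\|_\infty\le0.1$ at some point. In each block (8),

$$3\xi_i^2=\pi_1(u^i)+1-B>0.9,$$

so $|\xi_i|>1/2$. The first component then gives $|\xi_i^2-1+B|\le0.2$. Hence $\xi_i^2\ge0.7$ and $|\xi_i|>0.8$. If the signs of $\xi$ falsified clause $j$, we would have $g_j(\xi)<-0.4$ and $\pi_1(v^j)-g_j(\xi)>0.4$, a contradiction. So the signs of $\xi$ satisfy the formula.

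Up to renaming variables, the components of $H$ come from a fixed finite list. Apply the reduction of Lemma 5 in a fixed way to each member of that list. The resulting cubic map $\tilde H$ has $m=O(d+r)$ variables, and its coefficients and the polynomials $Q_i$ also come from fixed finite lists. Since $Q_i(0)=0$, there is an absolute positive integer $K$ such that $K\tilde H$ has integer coefficients and

$$\|K\tilde H\|_\infty\le1\ \Longrightarrow\ \|H\|_\infty\le0.1 .$$

Put $G=(x-s,\,K\tilde H(y))$, which satisfies Assumption 1 by Lemma 2. If the formula is satisfiable, then (1) is solvable, and every point with $\|G\|_\infty\le1$ reveals a satisfying assignment. Running the supposed algorithm for its allotted time and checking that assignment decides 3-SAT.

For the last claim, recall that the exponential time hypothesis excludes time $2^{o(d+r)}$ for 3-SAT [19]. ∎

**Remark 2.** The stopping test in [7] is $\|M(z)\|\le10^{-6}$, and $G$ is one of the blocks of $M$. Theorem 4 therefore applies to that test, whatever smoothing function, search direction or line search is used.

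## V. Solvable Weights and an Example

Let $\mathcal W(G)$ be the set of weights $w\in R^n_{++}$ for which (1) is solvable. For affine $G$ satisfying Assumption 1, this set is empty or all of $R^n_{++}$. We now determine all the possibilities for polynomial $G$ with real coefficients. The auxiliary polynomial in the proof is in the spirit of Motzkin's representation of inequalities by a projected hypersurface [20].

**Theorem 5.** A set $\mathcal W\subseteq R^n_{++}$ equals $\mathcal W(G)$ for some polynomial $G$ satisfying Assumption 1 if and only if it is open and semialgebraic. In that case $G$ can be chosen with $m=3$. Alternatively, with $m$ unrestricted, it can be chosen cubic.

*Proof.* The set $\mathcal W(G)$ is semialgebraic by the Tarski–Seidenberg theorem. It is open by Lemma 1 and the inverse function theorem.

Conversely, let $\mathcal W$ be open and semialgebraic. Then so is $U=\{x\in R^n_{++}:xx\in\mathcal W\}$. By the finiteness theorem [21, Theorem 2.7.2], there are $J,r\ge1$ and polynomials $g_{ji}$ such that

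$$U=\bigcup_{j=1}^J\{x\in R^n:\ g_{j1}(x)>0,\dots,g_{jr}(x)>0\}.$$

Put $S(x)=3\sum_{j,i}\big(1+g_{ji}(x)^2\big)$, and define

$$F_j(x,\xi)=\prod_{\sigma\in\{-1,1\}^r}\Big(\xi-jS(x)-\sum_{i=1}^r\sigma_i\sqrt{g_{ji}(x)}\Big),\qquad F=\prod_{j=1}^JF_j .$$

The square roots may be imaginary. The product is even in each of them, so $F_j$ is a real polynomial in $(x,\xi)$. It is monic of even degree in $\xi$. Since $\sqrt{|g|}\le1+g^2$, all its complex roots lie within $S(x)/3$ of $jS(x)$. These $J$ discs are disjoint.

We claim that

$$x\in U\iff F(x,\xi)=0\ \text{ and }\ F'_\xi(x,\xi)>0\ \text{ for some }\xi\in R. \tag{9}$$

Suppose that, for some $j$, all $g_{ji}(x)$ are positive. Then all roots of $F_j(x,\cdot)$ are real, and the largest is simple. The derivative of $F_j$ is positive at that root. The other factors are positive there, because the root lies outside their discs. This proves one implication.

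Now suppose $x\notin U$. For each $j$, reverse the signs $\sigma_i$ at all indices with $g_{ji}(x)\le0$. There is at least one such index, so this changes $\sigma$. It also replaces the corresponding root by its complex conjugate. Hence every real root of every $F_j(x,\cdot)$ is multiple, and (9) follows.

Let $p(x,\xi)$ be a polynomial with $p'_\xi=F$, and put

$$H(x,y)=\Lambda_{p(x,\cdot)}(y),\qquad y=(\xi,u)\in R^3 .$$

This map is polynomial in $(x,y)$. By Lemma 7 and (9), $H'_y$ is invertible everywhere, and $H(x,\cdot)$ has a zero exactly when $x\in U$. By Lemma 2, the map $G=(x-s,\,H(x,y))$ satisfies Assumption 1 and has $\mathcal W(G)=\mathcal W$. Applying Lemma 5 to $H$ first gives a cubic $G$. ∎

For instance, with $n=1$ the problem can be solvable for $w\in(0,1)\cup(2,\infty)$ and for no $w\in[1,2]$. The central path then has a gap.

We finish with an unconditional failure of Newton steps, in the spirit of Wächter and Biegler [22]. Write $z=(x,s,y)$, and consider any iteration with

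$$z^{k+1}=z^k+\beta_k\Delta z^k,\qquad G'(z^k)\Delta z^k=-G(z^k),\qquad 0\le\beta_k\le1. \tag{10}$$

The $(x,s,y)$-iterates of Algorithm 1 in [7] have this form.

**Theorem 6.** Let $n=1$, $m=5$, $y=(\xi,u,v)\in R\times R^2\times R^2$, and

$$G=\big(x-s,\ \Theta(\xi,u),\ \pi_1(v)-\xi,\ \pi_2(v)\big).$$

Assumption 1 holds. For every $w>0$, the solution set is nonempty and finite, and every solution is nonsingular. Nevertheless, there is a nonempty open set of starting points from which every iteration (10) has $\|G(z^k)\|>1/2$ for all $k$.

*Proof.* The last five components have a block triangular, invertible Jacobian in $y$. They have a zero with $\xi=1$. Lemma 2 therefore gives Assumption 1 and solvability. By Lemma 1 the solutions are nonsingular, hence isolated, and a discrete semialgebraic set is finite.

The map $\Theta$ also has a nonsingular zero $(-1,\bar u)$. Choose an open ball $\mathcal B$ about it, of radius at most $1/2$, that the Newton map of $\Theta$ sends into itself. The equation for $\Delta z^k$ in (10) forces its $(\xi,u)$-part to be the Newton direction of $\Theta$. Since $\mathcal B$ is convex, $(\xi^0,u^0)\in\mathcal B$ implies $(\xi^k,u^k)\in\mathcal B$ for all $k$.

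Thus $\xi^k<-1/2$, and the component $\pi_1(v^k)-\xi^k$ of $G$ exceeds $1/2$. ∎

From these starting points no accumulation point can be a solution. The conclusion of [7, Theorem 4] can therefore hold only vacuously.

## VI. Conclusions

The pointwise monotonicity assumption makes smoothing Newton steps well defined. Yet cubic problems satisfying it reproduce the nonsingular solutions of every polynomial WCP with positive weights, and their solvability is as hard to decide as that of arbitrary polynomial systems. Under this assumption alone, the accumulation point theorem of [7] cannot be strengthened to convergence on all solvable instances. No other method can achieve a polynomial running time on those instances unless P = NP.

The constructions rely on maps that are not proper, since a proper nonsingular map is bijective by Hadamard's theorem. Our lower bounds therefore do not apply to problems with a coercive residual. They show that some hypothesis beyond Assumption 1, such as the global conditions of [4], is necessary for a stronger theory.
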